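# Uniformly Order-Preserving Penalty Scalarization for Arbitrary Cones: Optimal Exponents in Hilbert and $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wierzbicki showed that any reference objective in a Hilbert space yields a strictly order-preserving penalty function, provided the positive cone lies in its dual. This paper gives a quantitative version for all closed convex cones $D$. The size of an improvement $h\in D$ is measured by $\operatorname{dist}(h,-D)$. The conclusions are these:

-- In a Hilbert space, every such cone admits a Lipschitz, positively homogeneous, order-approximating penalty function with the following property. Within unit distance of the reference objective, an improvement of size $t\le1$ lowers the function by at least $ct^7e^{-\pi/t}$. The constant $c>0$ is absolute.

-- In $L^p$, $1<p<\infty$, the same holds with $c=c_p$ and with $\pi$ replaced by $\kappa_p=\pi\cot(\pi/2p^*)$, where $p^*=\max\{p,p/(p-1)\}$. For a suitable cone in $L^p[0,1]$, no order-preserving function bounded on the unit ball achieves a smaller exponent.

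-- Some uniform estimate of this kind holds for all closed convex cones in a Banach space if and only if the space is superreflexive.

The function is given by a variational construction, not in closed form.

## 1. INTRODUCTION

The reference objective method rests on Lemma 2 of Wierzbicki [14]. Let $G$ be a Hilbert space ordered by a closed convex cone $D$, and let $y^{D^*}$ denote the projection of $y$ on the dual cone. If $D\subseteq D^*$ and $\rho>1$, then for every reference objective $\bar q$ the function

$$-\|q-\bar q\|^2+\rho\|(q-\bar q)^{D^*}\|^2 \tag{1}$$

is strictly order-preserving in $q$. Its minimizers over any set are therefore $D$-minimal. In practice minimization is inexact, and for trajectory objectives a minimum need not exist. Three questions follow:

-- By how much must a scalarizing function respond to an improvement of a given size?

-- Can a response be guaranteed independently of the cone and of the number of objectives?

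-- If so, what is the best guarantee, and which objective spaces permit one?

Function (1) cannot give a general answer. If $h,k\in D$ and $\langle h,k\rangle<0$, then its value at $q=\bar q-k-\tau h$ is $-\|k+\tau h\|^2$. This increases for small $\tau>0$, although $q$ is improving. See Németh [9] for recent characterizations of the condition $D\subseteq D^*$ by scalar monotonicity.

Later work treats general cones mainly with convex functions. Examples are the functionals of Gerstewitz [2] and Hiriart-Urruty [4], the augmented Chebyshev functions [15], and conic scalarization [6] with its extensions [1,3]. In a separable space, strict order preservation alone is classical: a weighted sum of a weak\* dense sequence of $D^*\cap B_{G^*}$ has this property. Ok and Weaver [10] give related strictly increasing Lipschitz utilities for lotteries. However, as shown in Section 2, no continuous convex function gives a uniform guarantee, even for the usual cone of $\ell^2$.

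We answer the three questions by counting chains of improvements. Several ingredients are borrowed.

-- Ranking the points of an ordered set by the length of the chains below them is a classical device.

-- The link between triangular configurations and superreflexivity is due to James [5]; Wenzel [13] gives quantitative forms.

-- Testing a triangular matrix against the Hilbert kernel goes back to Kwapień and Pełczyński [7]. The constant $1/\pi$ in triangular truncation appears in Mathias [8]. As I recall, Y. Jing has also obtained a bound $e^{\pi/\varepsilon}$ for the model-theoretic stability of the inner product; I could not confirm that reference and do not rely on it.

-- The $L^p$ norm of the Hilbert transform is due to Pichorides [11], and the power functions in our lower bound are its classical near-extremals.

To my knowledge, the uniform scalarization theorem and its optimal exponents are new.

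## 2. BASIC THEORY

### Basic Notions

Let $G$ be a real Banach space with closed unit ball $B$. Let $D\subsetneq G$ be a closed convex cone, with dual cone $D^*\subset G^*$. We do not assume that $D$ is pointed or normal, or that it has a base or interior points. Write $y\preccurlyeq z$ if $z-y\in D$, and $y\prec z$ if in addition $z-y\notin -D$.

A point $\hat q$ of the attainable set $Q_0$ is *$D$-minimal* if no $q\in Q_0$ satisfies $q\prec\hat q$. A function $f$ is *order-preserving* if $y\preccurlyeq z$ implies $f(y)\le f(z)$. It is *strictly* so if also $y\prec z$ implies $f(y)<f(z)$.

Put

$$g(y)=\operatorname{dist}(y,-D)=\max\{\langle\lambda,y\rangle:\lambda\in D^*,\ \|\lambda\|\le1\}. \tag{2}$$

The second equality is the Hahn-Banach theorem. The function $g$ is sublinear, 1-Lipschitz and order-preserving, and it vanishes exactly on $-D$. Thus, for $y\preccurlyeq z$, we have $y\prec z$ exactly when $g(z-y)>0$.

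In a Hilbert space $g(y)=\|y^{D^*}\|$, which is the quantity penalized in (1). If also $D\subseteq D^*$, then $g(h)=\|h\|$ for $h\in D$.

If $f$ is order-preserving and $L$-Lipschitz, then $f(y)\le f(y+k)\le f(z)+L\|y-z+k\|$ for all $k\in D$. Hence

$$f(y)-f(z)\le L\,g(y-z). \tag{3}$$

### The Modulus of Order Preservation

For an order-preserving $f$ and $0<t\le1$, define

$$\omega_f(t)=\inf\{f(z)-f(y):\ y,z\in B,\ y\preccurlyeq z,\ g(z-y)\ge t\},$$

with $\inf\emptyset=+\infty$. Write $\operatorname{osc}f=\sup_Bf-\inf_Bf$.

Convex functions are unsuitable for our purpose. Take $G=\ell^p$, $1<p<\infty$, with its usual cone and unit vectors $e_i$. Let $f$ be convex, continuous and order-preserving. Then $f(-e_i)\le f(0)-\omega_f(t)$ for every $i$, and so

$$f\big(-(e_1+\dots+e_n)/n\big)\le f(0)-\omega_f(t).$$

The argument on the left tends to zero, so $\omega_f(t)=0$. In Euclidean $n$-space, the same inequality gives $\omega_f(t)\le n^{-1/2}$ for 1-Lipschitz convex $f$.

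### Uniform Penalty Scalarization

For $1<p<\infty$ put

$$p'=\frac p{p-1},\qquad p^*=\max\{p,p'\},\qquad \kappa_p=\pi\cot\frac{\pi}{2p^*}.$$

Every Hilbert space is an $L^2(\mu)$, and $\kappa_2=\pi$. The positive constants $c_p,C_p,t_p$ depend only on $p$ and may change between occurrences.

**Theorem (Uniform Penalty Scalarization).**

*(a) Let $G$ be superreflexive. There is a function $\omega:(0,1]\to(0,\infty)$, depending only on $G$, with the following property. Every closed convex cone $D$ admits an order-preserving, positively homogeneous, 1-Lipschitz function $u$ such that, for all $\rho>0$ and $\bar q\in G$, the function*

$$s(\bar q,q)=\rho\,g(q-\bar q)-g(\bar q-q)+u(q-\bar q) \tag{4}$$

*satisfies*

$$s(\bar q,q_2)-s(\bar q,q_1)\ge R\,\omega(\varepsilon/R) \tag{5}$$

*whenever $q_1,q_2\in\bar q+RB$, $q_1\preccurlyeq q_2$, $g(q_2-q_1)\ge\varepsilon$ and $0<\varepsilon\le R$. In particular, $s(\bar q,\cdot)$ is strictly order-preserving on $G$.*

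*(b) If $G=L^p(\mu)$, $1<p<\infty$, one can take $\omega(t)=c_p\,t^7e^{-\kappa_p/t}$.*

*(c) For $1<p<\infty$ there is a pointed closed convex cone in $L^p[0,1]$ for which every order-preserving $f$ bounded on $B$ satisfies*

$$\omega_f(t)\le C_p(\operatorname{osc}f)\,e^{-\kappa_p/t},\qquad 0<t\le t_p.$$

*(d) If $G$ is not superreflexive, it contains a closed convex cone for which every order-preserving $f$ bounded on $B$ has $\omega_f(1/6)=0$.*

Parts (b) and (c) determine the best guarantee up to a power of $t$. Part (c) allows all bounded order-preserving competitors, including discontinuous ones.

### Chains of Improvements

A *$t$-chain* is a finite sequence $z_0\preccurlyeq\dots\preccurlyeq z_m$ with $g(z_j-z_{j-1})\ge t$ for $1\le j\le m$. A single point counts as a chain. Let $N_D(t)$ be the supremum of the number of points in a $t$-chain contained in $B$. It is nonincreasing in $t$.

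**Lemma 1 (Chains and the Best Modulus).** *Let $D$ be a closed convex cone in a Banach space, and let $0<t\le1$.*

*(a) If $N_D(t)\ge2$, every order-preserving $f$ bounded on $B$ satisfies $\omega_f(t)\le\operatorname{osc}f/(N_D(t)-1)$.*

*(b) If $N_D$ is finite at every positive argument, there is one order-preserving, positively homogeneous, 1-Lipschitz function $u$ such that, for all $t\in(0,1]$,*

$$\omega_u(t)\ge\frac{t^4}{864\,N\log(48N/t)},\qquad N=N_D\Big(\frac t{1+3t}\Big). \tag{6}$$

**Lemma 2 (Lengths of Chains).** *Let $0<t\le1$ and $1<p<\infty$.*

*(a) If $G$ is superreflexive, then $\sup_DN_D(t)<\infty$.*

*(b) If $G=L^p(\mu)$, then $N_D(t)\le C_p\,t^{-2}e^{\kappa_p/t}$ for every $D$.*

*(c) One pointed cone $D$ in $L^p[0,1]$ satisfies $N_D(t)-1\ge c_p\,e^{\kappa_p/t}$ for all $t\le t_p$.*

*(d) If $G$ is not superreflexive, then $N_D(1/6)=\infty$ for some $D$.*

Both lemmas are proved in the appendices.

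*Proof of the Theorem.* Take $u$ from Lemma 1(b). By Lemma 2(a), the right side of (6) has a positive lower bound $\omega(t)$ independent of $D$. The first two terms of (4) are order-preserving in $q$, so homogeneity of $u$ gives (5). Every pair $q_1\prec q_2$ meets the conditions of (5) for some $\varepsilon$ and $R$. This proves (a).

In $L^p(\mu)$, Lemma 2(b) gives $N\le C_pt^{-2}e^{\kappa_p/t}$ in (6). Hence $\log(48N/t)\le C_p/t$, and (b) follows. Parts (c) and (d) follow from Lemma 1(a) and the corresponding parts of Lemma 2. ∎

### Order Approximation and Necessary Conditions

The term $u$ does not disturb the properties expressed by Lemmas 3 and 4 of [14]. Say that $\hat q\in Q_0$ has *bounded trade-offs* if, for some $M>0$,

$$g(\hat q-q)\le M\,g(q-\hat q)\qquad\text{for all }q\in Q_0.$$

This is a form of proper minimality. It holds with $M=1/\varepsilon$ if $Q_0$ misses $\hat q-D_\varepsilon$, where $D_\varepsilon=\{y:\operatorname{dist}(y,D)<\varepsilon\|y\|\}$ is the enlarged cone of [14].

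**Lemma 3 (Order Approximation).** *The function (4) satisfies*

$$\bar q-D\subset\{q:s(\bar q,q)\le0\}\subset\{q:\operatorname{dist}(\bar q-q,D)\le(2/\rho)\|q-\bar q\|\}.$$

*A point $\hat q\in Q_0$ has bounded trade-offs if and only if it minimizes $s(\hat q,\cdot)$ over $Q_0$ for some $\rho>0$.*

*Proof.* Put $y=q-\bar q$. By (3), $-g(-y)\le u(y)\le g(y)$, so

$$\rho g(y)-2g(-y)\le s(\bar q,q)\le(\rho+1)g(y)-g(-y).$$

The inclusions follow. Since $s(\hat q,\hat q)=0$, the left inequality shows that $\hat q$ is a minimizer when $\rho\ge2M$. The right inequality gives the converse, with $M=\rho+1$. ∎

## 3. APPLICATIONS

### Inexact Minimization

Call $\hat q\in Q_0$ a *$\delta$-minimizer* of $f$ if $f(\hat q)\le\inf_{Q_0}f+\delta$. For $\delta>0$, the function (4) has such points on every nonempty bounded set.

**Corollary 1 (Accuracy of Approximate Solutions).** *Let $G=L^p(\mu)$, $1<p<\infty$, and $Q_0\subset\bar q+RB$. Let $\hat q$ be a $\delta$-minimizer of (4). Then every $q\in Q_0$ with $q\preccurlyeq\hat q$ satisfies*

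$$g(\hat q-q)\le(\kappa_p+o(1))\,\frac R{\log(R/\delta)}\qquad(\delta/R\to0),$$

*uniformly in $\mu,D,Q_0,\bar q$ and $\rho$. For the cone of Theorem (c), with $R=1$ and $\bar q=0$, no order-preserving function bounded on $B$ gives such a bound for all $Q_0$ with a constant below $\kappa_p$.*

*Proof.* Fix $\eta>0$ and put $t=(\kappa_p+\eta)/\log(R/\delta)$. For small $\delta/R$ we have $t\le1$ and $c_pt^7e^{-\kappa_p/t}>\delta/R$. Thus (5) excludes $g(\hat q-q)\ge tR$.

Conversely, let $0<\eta<\kappa_p$ and put $t=(\kappa_p-\eta)/\log(1/\delta)$. Theorem (c) gives $\omega_f(t)<\delta$ for small $\delta$. Hence there are $y\preccurlyeq z$ in $B$ with $g(z-y)\ge t$ and $f(z)<f(y)+\delta$. Take $Q_0=\{y,z\}$ and $\hat q=z$. ∎

### Successive Concessions

Lemma 7 of [14] concerns an interactive procedure for a convex set in Euclidean space, with moves restricted to a simplex. The chain bounds give convergence for a different rule, under which the decision maker may make any sufficiently large concession within a bounded region.

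**Corollary 2 (Convergence without Convexity).** *Let $G$ be superreflexive, let $Q_0$ be any nonempty set, and let $\beta\in(0,1]$. Put $d_i=\operatorname{dist}(\bar q_i,Q_0+D)$, and suppose that for all $i\ge0$*

$$\bar q_i\preccurlyeq\bar q_{i+1},\qquad g(\bar q_{i+1}-\bar q_i)\ge\beta d_i,\qquad\|\bar q_i-\bar q_0\|\le R.$$

*Then $d_i\to0$. If $G=L^p(\mu)$, $1<p<\infty$, then $d_i\le(\kappa_p+o(1))R/(\beta\log i)$.*

*Proof.* The numbers $d_i=\inf_{q\in Q_0}g(q-\bar q_i)$ are nonincreasing. If $d_i>0$, the points $\bar q_0,\dots,\bar q_{i+1}$ therefore form a $\beta d_i$-chain. Hence $i+2\le N_D(\min\{1,\beta d_i/R\})$. Apply Lemma 2(a) and (b). ∎

## 4. CONCLUSIONS

In superreflexive spaces, and only there, every closed convex cone admits a scalarizing function with a uniform response to improvements on bounded sets. In $L^p$ the optimal exponent is $\pi$ times the norm of the Hilbert transform.

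These are worst-case results over all cones, and particular cones may allow a much better modulus. Function (4) need not be differentiable, and we make no claim that it can be evaluated efficiently. The exact power of $t$ between parts (b) and (c) of the Theorem remains undetermined.

## APPENDIX A: PROOF OF LEMMA 1

For (a), add the increments of $f$ along a $t$-chain in $B$.

For (b), fix an integer $k\ge1$ and put $n=N_D(1/(k+1))$ and $L=nk$. We write $a_+=\max\{a,0\}$.

**Step 1: a Lipschitz count of chains.** For $m\ge1$ define

$$r_m(y)=\inf\{\max_i\|z_i\|:\ z_1,\dots,z_m\text{ is a }(1/k)\text{-chain},\ z_m\preccurlyeq y\}.$$

This function is order-reversing. Translating a whole chain by $y'-y$ shows that $r_m(y')\le r_m(y)+\|y'-y\|$. Thus $r_m$ is either identically infinite or finite and 1-Lipschitz.

If $m>n$, then $r_m\ge1+1/k$. Otherwise, multiplying a suitable chain by $k/(k+1)$ would give a $1/(k+1)$-chain in $B$ with more than $n$ points.

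Let $\theta(r)=\min\{1,(k+1-kr)_+\}$, with $\theta(\infty)=0$, and put

$$F(y)=\sum_{m\ge1}\theta(r_m(y)).$$

Only the first $n$ terms can be nonzero. Hence $F$ is order-preserving and $L$-Lipschitz, with $0\le F\le n$.

Suppose that $y\preccurlyeq z$, $z\in B$ and $g(z-y)\ge1/k$. Any chain admissible for $r_m(y)$ can be extended by $z$, because $g(z-z_m)\ge g(z-y)$. Therefore $r_{m+1}(z)\le\max\{r_m(y),1\}$. Also $r_1(z)\le1$. Since $\theta=1$ on $[0,1]$, we obtain

$$F(z)\ge F(y)+1. \tag{A1}$$

**Step 2: homogeneity.** Put $f=F-F(0)$, so that $|f|\le n$. Define

$$\Phi_\pm(y)=\min\big\{n,\ (\pm f(y)-\tfrac14)_++n\,(g(\pm y)-1)_+\big\}.$$

Both functions are $2L$-Lipschitz. The function $\Phi_+$ is order-preserving and $\Phi_-$ is order-reversing. By (3), $\pm f(y)\le Lg(\pm y)$. Consequently

$$\Phi_\pm(y)=0\ \text{ if }g(\pm y)\le\tfrac1{4L},\qquad\Phi_\pm(y)=n\ \text{ if }g(\pm y)\ge2. \tag{A2}$$

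On $B$, the function $\Phi=\Phi_+-\Phi_-$ differs from $f$ by at most $1/4$.

Now put

$$U_\pm(y)=\int_0^\infty\Phi_\pm(y/\tau)\,d\tau.$$

These functions are positively homogeneous, and (A2) gives $0\le U_\pm(y)\le4Ln\,g(\pm y)$.

Suppose that $g(y),g(y')\in[a,2a]$ with $a>0$. By (A2), the integrands for $U_+(y)$ and $U_+(y')$ agree outside $[a/2,8La]$. Hence

$$|U_+(y)-U_+(y')|\le\int_{a/2}^{8La}\frac{2L\|y-y'\|}{\tau}\,d\tau=2L\log(16L)\,\|y-y'\|.$$

So $U_+$ is locally Lipschitz with this constant on the open set $\{g>0\}$. It vanishes and is continuous at every point of the complement. Restriction to line segments shows that the same Lipschitz bound holds on all of $G$. The argument for $U_-$ is identical.

It follows that

$$u_k=\frac{U_+-U_-}{4L\log(16L)}$$

is order-preserving, positively homogeneous and 1-Lipschitz.

Let $y\preccurlyeq z$ lie in $B$, with $g(z-y)\ge(k+1)/k^2$. For $1\le\tau\le1+1/k$, inequality (A1) applies to $y/\tau$ and $z/\tau$, and gives $\Phi(z/\tau)-\Phi(y/\tau)\ge1/2$. For all other $\tau$ this difference is nonnegative. Therefore

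$$u_k(z)-u_k(y)\ge\frac1{8nk^2\log(16nk)}. \tag{A3}$$

**Step 3: all sizes of improvement.** Put

$$u=\sum_{k\ge1}\frac{u_k}{k(k+1)}.$$

This function is order-preserving, positively homogeneous and 1-Lipschitz. Given $t\in(0,1]$, choose $k=\lceil1/t\rceil+1$. Then

$$\frac{k+1}{k^2}\le t,\qquad k\le\frac3t,\qquad k+1\le\frac{1+3t}t\le\frac4t.$$

In particular $n\le N$, with $N$ as in (6). Keeping only the $k$-th term of $u$ and using (A3), we get

$$\omega_u(t)\ge\frac1{8Nk^3(k+1)\log(16Nk)}\ge\frac{t^4}{864\,N\log(48N/t)}.\qquad∎$$

## APPENDIX B: PROOF OF LEMMA 2

Given a $t$-chain $z_0,\dots,z_m$ in $B$, use (2) to choose $\lambda_j\in D^*$ with $\|\lambda_j\|\le1$ and $\langle\lambda_j,z_j-z_{j-1}\rangle\ge t$. Each $\langle\lambda_j,z_i\rangle$ is nondecreasing in $i$, so

$$\langle\lambda_j,z_l-z_i\rangle\ge t\qquad(i<j\le l). \tag{B1}$$

### Part (a)

This is James's argument. Every ultrapower of a superreflexive space is reflexive [12]. Suppose there are arbitrarily long $t$-chains in $B$, possibly for different cones. Passing to an ultrapower, we obtain infinite sequences of vectors $z_i$ and functionals $\lambda_j$, all of norm at most one, that satisfy (B1).

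Let $z$ be a weak cluster point of $(z_i)$ and $\lambda$ a weak\* cluster point of $(\lambda_j)$. Then $\langle\lambda_j,z-z_i\rangle\ge t$ for $j>i$. Hence $\langle\lambda,z-z_i\rangle\ge t$ for all $i$, which contradicts the choice of $z$.

### Part (b)

By Pichorides [11], the Hilbert transform

$$Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(x')}{x-x'}\,dx'$$

has norm $\kappa_p/\pi$ on real $L^p(\mathbb R)$. By Fubini's theorem, the same bound holds for step functions with values in $G=L^p(\mu)$.

The numbers $a_j=\langle\lambda_j,z_{j-1}\rangle$, $1\le j\le m$, lie in $[-1,1]$. Divide this interval into at most $5/t^2$ intervals of length at most $t^2/2$. One of them contains $a_j$ for $n\ge mt^2/5$ indices $j$. For two such indices $i>j$,

$$\langle\lambda_j,z_i\rangle-\langle\lambda_i,z_j\rangle\ge(a_j+t)-a_i\ge t':=t-t^2/2. \tag{B2}$$

Relabel the selected pairs $(z_j,\lambda_j)$ by $1,\dots,n$ in increasing order, and put

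$$Z=\sum_iz_i\mathbf 1_{[i-1,i)},\qquad\Lambda=\sum_j\lambda_j\mathbf 1_{[j-1,j)}.$$

Then

$$-\int\langle\Lambda,HZ\rangle\,dx=\frac1\pi\sum_{i,j}K_{ij}\langle\lambda_j,z_i\rangle,\qquad K_{ij}=\int_{j-1}^j\mathrm{p.v.}\!\int_{i-1}^i\frac{dx'}{x'-x}\,dx.$$

The matrix $K$ is antisymmetric, and Jensen's inequality gives $K_{ij}\ge1/(i-j)$ for $i>j$. By Hölder's inequality, the left side is at most $n^{1/p'}(\kappa_p/\pi)n^{1/p}=n\kappa_p/\pi$. Thus (B2) gives

$$\kappa_pn\ge t'\sum_{l=1}^{n-1}\frac{n-l}l\ge t'n(\log n-1).$$

Since $1/t'\le1/t+1$, we conclude that $m\le5e^{1+\kappa_p}t^{-2}e^{\kappa_p/t}$.

### Part (c)

**An integral identity.** Let $\alpha=1/p^*$, and put $O(x)=\operatorname{sgn}(x)|x|^{-\alpha}$ and $E(x)=|x|^{\alpha-1}$. For $\sigma\ne\tau$,

$$\lim_{A\to\infty}\int_{-A}^AO(x-\sigma)E(x-\tau)\,dx=\kappa_p\operatorname{sgn}(\tau-\sigma). \tag{B3}$$

The integrand is of order $1/|x|$ at infinity, so translation, dilation and reflection reduce (B3) to the case $\sigma=0$, $\tau=1$. The interval $(0,1)$ then contributes the beta integral $\pi/\sin\pi\alpha$. The two outer intervals contribute

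$$\int_0^\infty\big[(1+w)^{-\alpha}w^{\alpha-1}-w^{-\alpha}(1+w)^{\alpha-1}\big]dw=\int_0^1\frac{v^{\alpha-1}-v^{-\alpha}}{1-v}\,dv=\pi\cot\pi\alpha,$$

by the substitution $v=w/(1+w)$ and Euler's formula. The total is $\pi\cot(\pi\alpha/2)=\kappa_p$.

Put $(\varphi,\psi)=(-O,E)$ if $p\ge2$, and $(\varphi,\psi)=(E,O)$ if $p<2$. In both cases $|\varphi(x)|=|x|^{-1/p}$ and $|\psi(x)|=|x|^{-1/p'}$, and

$$\lim_{A\to\infty}\int_{-A}^A\varphi(x-\sigma)\psi(x-\tau)\,dx=\kappa_p\operatorname{sgn}(\sigma-\tau). \tag{B4}$$

**One long chain.** Fix $m\ge1$. On $[-6m,6m]$ define

$$y_i(x)=\int_{2i}^{2i+1}\varphi(x-\sigma)\,d\sigma\quad(0\le i\le m),\qquad\nu_j(x)=\int_{2j-1}^{2j}\psi(x-\tau)\,d\tau\quad(1\le j\le m).$$

Let $\sigma-2$, $\sigma$ and $\tau$ lie in $[0,3m]$. For $|x|>6m$, the mean value theorem gives

$$|\varphi(x-\sigma)-\varphi(x-\sigma+2)|\,|\psi(x-\tau)|\le8/x^2.$$

The integral of this bound over $|x|>6m$ is less than $3/m$.

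Subtract the identities (B4) for $\sigma$ and $\sigma-2$, and average over $\sigma\in[2i,2i+1]$ and $\tau\in[2j-1,2j]$. The difference of the signs is almost everywhere $2$ if $i=j$, and $0$ otherwise. Fubini's theorem applies because the integrals of $|\varphi|$ and $|\psi|$ over unit intervals are uniformly bounded. We obtain

$$\int_{-6m}^{6m}\nu_j\,(y_i-y_{i-1})\,dx\ge2\kappa_p\delta_{ij}-\frac3m\qquad(1\le i,j\le m).$$

Extend the functions to $(6m,6m+1]$ by $y_i=3i/m$ and $\nu_j=1$. This cancels the error term:

$$\langle\nu_j,y_i-y_{i-1}\rangle\ge2\kappa_p\delta_{ij}.$$

On $[-6m,6m]$ we have

$$|y_i(x)|\le\min\{C_p,\ \operatorname{dist}(x,[2i,2i+1])^{-1/p}\}.$$

The analogous bound, with exponent $-1/p'$, holds for $\nu_j$. Hence, for some $b>0$ depending only on $p$,

$$\|y_i\|_p^p\le S,\qquad\|\nu_j\|_{p'}^{p'}\le S,\qquad S=2(\log m+b).$$

The functions $z_i=S^{-1/p}y_i$ and $\lambda_j=S^{-1/p'}\nu_j$ therefore have norm at most one, and

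$$\langle\lambda_j,z_i-z_{i-1}\rangle\ge\frac{\kappa_p\,\delta_{ij}}{\log m+b}. \tag{B5}$$

**One cone for all lengths.** By affine changes of variable and rescaling, move the systems for $m=1,2,\dots$ to disjoint subintervals of $[0,1]$, preserving norms and pairings. Let $D$ be the closed convex cone generated by all the differences $z_i-z_{i-1}$. By (B5) and disjointness, all the $\lambda_j$ belong to $D^*$.

The cone $D$ is pointed. Indeed, the restriction of an element of $D$ to the $m$-th subinterval lies in the closed cone generated by the $m$ differences of that system. On this cone $\sum_j\lambda_j$ is strictly positive. Elements of $D$ vanish outside the subintervals.

By (2) and (B5), the $m$-th system is a $\kappa_p/(\log m+b)$-chain in $B$ with $m+1$ points. For $t\le\min\{1,\kappa_p/b\}$, take $m=\lfloor e^{\kappa_p/t-b}\rfloor$. Then

$$N_D(t)-1\ge m\ge\tfrac12e^{-b}e^{\kappa_p/t}.$$

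### Part (d)

We use James's theorem [5] in the following form. If $Y$ is not superreflexive, then for every $m$ there are $x_1,\dots,x_m\in B_Y$ and $f_1,\dots,f_m\in B_{Y^*}$ such that $f_j(x_i)=1/2$ for $j\le i$ and $f_j(x_i)=0$ for $j>i$. This applies to every closed subspace $Y$ of finite codimension in $G$, since such a subspace is again not superreflexive.

We choose systems of lengths $m=1,2,\dots$ inductively. Let $V$ be the span of the vectors already chosen. Take finitely many norm-one functionals whose maximum absolute value at each $v\in V$ is at least $\|v\|/2$. Let $Y$ be the common kernel of these functionals and of all the $f_j$ chosen earlier.

For $v\in V$ and $y\in Y$ we have $\|v\|\le2\|v+y\|$, and so $\|y\|\le3\|v+y\|$. Choose a James system of length $m$ in $Y$. Extend its functionals by zero on $V$, and then by the Hahn-Banach theorem to $G$, with norms at most $3$.

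The functionals of each system now vanish on the vectors of every other system. Let $D$ be the set where all the $f_j$, from all systems, are nonnegative. Within each system put $x_0=0$. Then $f_j(x_i-x_{i-1})=\delta_{ij}/2$, so $x_i-x_{i-1}\in D$. Applying (2) to $f_i/3$ gives $g(x_i-x_{i-1})\ge1/6$. Thus $B$ contains $1/6$-chains of every length. ∎
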